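\documentclass[11pt,reqno]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\def\b{\mathbb}
\def\phi{\varphi}
\def\epsilon{\varepsilon}
\def\wh{\widehat}
\newcommand{\ii}{\mathrm i}

\swapnumbers
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Spherical functions of finitely generated commutative association schemes:
Weyl group, uniform oscillation and a central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be an infinite commutative association scheme with finite valencies which is connected by finitely many of its classes. No group is assumed to act on $X$. We prove that $X$ has Cartan and Iwasawa projections with values in a lattice $\b Z^r$, that the number of classes of length at most $R$ grows like $R^r$, and that every positive spherical function has a Harish-Chandra representation. We also find a finite Weyl group and, on a translate of the range of the Cartan projection, a formula of Macdonald type. These results yield a uniform oscillatory estimate for the spherical functions near the trivial one. They also yield a central limit theorem, modulo a finite linear group, for all isotropic random walks with finite second moment.
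\end{abstract}

\section{Introduction}

Let $X$ be an infinite set and $\delta:X\times X\to D$ a surjective map. The elements of $D$ are called classes. We assume that there is a class $e$ with $\delta(x,y)=e$ precisely for $x=y$, that $\delta(y,x)=\overline{\delta(x,y)}$ for an involution of $D$, and that the numbers
$$p_{ij}^k:=\#\{y\in X:\ \delta(x,y)=i,\ \delta(y,z)=j\}\qquad(\delta(x,z)=k)$$
are finite, depend only on $i,j,k$, and satisfy $p_{ij}^k=p_{ji}^k$. Thus $X$ is a commutative association scheme with finite valencies $v_i:=p^e_{i\bar i}$; see \cite{BI}, \cite{V3}. We also assume that $X$ is finitely generated: for some finite set $E=\bar E$ containing $e$, the relation $\delta(x,y)\in E$ defines a connected graph. The word \emph{scheme} will include all these assumptions.

The graph distance of $x$ and $y$ depends only on $i=\delta(x,y)$ and is denoted by $|i|$. The operators $T_if(x):=\sum_{\delta(x,y)=i}f(y)$ satisfy $T_iT_j=\sum_kp_{ij}^kT_k$. A function $\phi$ on $D$ is spherical if $T_i\mapsto v_i\phi(i)$ is a character of the algebra which they span.

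Every Gelfand pair $(G,K)$ with $G$ noncompact and compactly generated and $K$ compact open gives a scheme, with $X=G/K$ and $D=K\backslash G/K$. Further examples are infinite locally finite distance-regular graphs and suitable vertex sets of locally finite regular affine buildings \cite{P1}. The latter need not have a transitive automorphism group.

Our starting point is a theorem of Voit \cite{V1}. For $GL_n(\b F)/U_n(\b F)$ with $\b F=\b R,\b C$, he proved
$$|\phi_{\ii\rho+\lambda}(g)-e^{\ii\lambda\cdot m_{\bf 1}(g)}|\le C\|\lambda\|^2$$
uniformly in $g$, and deduced a central limit theorem (CLT) for singular values. His argument uses three facts. The double cosets are parametrized by a finite-dimensional Cartan projection. The spherical functions are averages of exponentials of an Iwasawa projection. Finally, on every double coset the second projection stays close to the first one in mean square. Related CLTs are known for Grassmann manifolds \cite{V2} and affine buildings \cite{CW}, \cite{P2}. In all these cases a root system is given in advance. We show that for discrete spaces, versions of all three facts follow from commutativity and finite generation alone.

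We write $A\asymp B$ if $A/B$ lies between two positive constants. Unless stated otherwise, constants depend only on the scheme and the objects chosen in the next theorem.

\begin{theorem}\label{cartan}
For every scheme there are an integer $r\ge1$, maps $\kappa:D\to\b Z^r$ and $H:X\to\b Z^r$, and a vector $\rho\in\b R^r$ with the following properties.
\begin{enumerate}
\item[\rm(1)] $\kappa(D)$ is an additive semigroup which generates $\b Z^r$. The fibres of $\kappa$ have bounded size, and $1+|i|\asymp1+\|\kappa(i)\|$. Moreover,
$$\#\{i\in D:\ |i|\le R\}\asymp R^r\qquad(R\ge1).$$
\item[\rm(2)] $v_i\asymp e^{2\rho\cdot\kappa(i)}$.
\item[\rm(3)] The numbers $n_i(\mu):=\#\{y:\ \delta(x,y)=i,\ H(y)-H(x)=\mu\}$ do not depend on $x$. For $\lambda\in\b C^r$, the function
\begin{equation}\label{hc}
\phi_\lambda(i):=\frac1{v_i}\sum_{y:\ \delta(x,y)=i}e^{\ii\lambda\cdot(H(y)-H(x))}
\end{equation}
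is spherical. Every positive spherical function has this form with $\lambda\in\ii\b R^r$.
\end{enumerate}
\end{theorem}

In our parametrization $\phi_0\equiv1$. The remaining theorems refer to the data $\kappa,H,\rho$ constructed in Section 2. We define the Satake transforms
$$\wh T_i(u):=\sum_{\mu\in\b Z^r}n_i(\mu)e^{-\rho\cdot\mu}u^\mu,$$
which are Laurent polynomials in $u=(u_1,\ldots,u_r)$. The group $GL_r(\b Z)$ acts on $\b C(u)$ by $w(u^\mu)=u^{w\mu}$. Let $W$ be the subgroup which fixes all $\wh T_i$. We call it the Weyl group of the scheme.

\begin{theorem}\label{weyl}
The group $W$ is finite, and the $\wh T_i$ generate the field $\b C(u)^W$. There are $c\in\b C(u)$ and $\mu_0\in\kappa(D)$ such that
\begin{equation}\label{mac}
\sum_{i:\ \kappa(i)=\mu}\wh T_i=e^{\rho\cdot\mu}\sum_{w\in W}w(c\,u^\mu)
\qquad(\mu\in\mu_0+\kappa(D)).
\end{equation}
Moreover, the norms on $\ell^2(X)$ satisfy $\|T_i\|\le C(1+|i|)^C\sqrt{v_i}$.
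\end{theorem}

Let $\Omega:=\{w\in W:\ w^t\rho=\rho\}$. The oscillatory estimate takes the following form.

\begin{theorem}\label{osc}
There are a map $m_{\bf 1}:D\to\b R^r$ and a constant $C$ such that for all $i\in D$ and $\lambda\in\b R^r$,
$$\|m_{\bf 1}(i)-\kappa(i)\|\le C\qquad\text{and}\qquad
\Bigl|\phi_\lambda(i)-\frac1{|\Omega|}\sum_{\omega\in\Omega}e^{\ii\lambda\cdot\omega m_{\bf 1}(i)}\Bigr|\le C\|\lambda\|^2.$$
If $\Omega$ is trivial, then $m_{\bf 1}(i)=-\ii\nabla_\lambda\phi_\lambda(i)|_{\lambda=0}$ is the usual moment function.
\end{theorem}

For the $(q+1)$-regular tree, one may take for $\kappa$ the distance and for $H$ a Busemann function. Then $e^{2\rho}=q$ and $W=\{\pm1\}$. The group $\Omega$ is trivial for $q>1$. For $q=1$ we have $\phi_\lambda(i)=\cos(\lambda|i|)$, so the average over $\Omega$ cannot be omitted.

Now let $\eta$ be a probability measure on $D$. The associated isotropic random walk $(Z_N)_{N\ge0}$ jumps from $x$ to $y$ with probability $\eta(i)/v_i$, where $i=\delta(x,y)$. If $\sum_i\eta(i)|i|^2<\infty$, we put
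$$a(\eta):=\sum_{i,\mu}\eta(i)\frac{n_i(\mu)}{v_i}\,\mu,\qquad
\Sigma^2(\eta):=\sum_{i,\mu}\eta(i)\frac{n_i(\mu)}{v_i}\,\mu\mu^t-a(\eta)a(\eta)^t.$$

\begin{theorem}\label{clt}
If $\sum_i\eta(i)|i|^2<\infty$, then, as $N\to\infty$,
$$\frac1{\sqrt N}\bigl(\kappa(\delta(Z_0,Z_N))-Na(\eta)\bigr)\longrightarrow\mathcal N(0,\Sigma^2(\eta))$$
in distribution after projection to $\b R^r/\Omega$. If $\eta>0$ on $E$, then $\Sigma^2(\eta)$ is positive definite.
\end{theorem}

Theorem \ref{weyl} is modelled on the results of Satake \cite{S} and Macdonald \cite{Ma} for $p$-adic groups, which Parkinson \cite{P1} extended to regular affine buildings. The closest result we know which starts from commutativity is due to Monod \cite{Mo}. He proved that every Gelfand pair has a decomposition $G=KP$ with $P$ amenable, and obtained a one-parameter family of Harish-Chandra integrals. He also classified the Gelfand pairs which act cocompactly on geodesically complete locally compact CAT(0) spaces. His proofs use the group throughout. When $\delta$ is a graph distance, schemes were classified by Ivanov \cite{I}, after work of Macpherson \cite{Mp} on the transitive case. The monotonicity used in Lemma \ref{stable} extends the familiar monotonicity of the intersection numbers of a distance-regular graph. We know of no earlier polynomial bound on the number of classes of a general scheme.

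Our results concern discrete spaces only, and we do not prove that $X$ is related to a building. The group $W$ need not be generated by reflections, as the orbit schemes of finite subgroups of $GL_r(\b Z)$ on $\b Z^r$ show. Products with finite schemes show that a nonpositive spherical function need not have the form (\ref{hc}).

Sections 2 and 3 contain the proofs of Theorems \ref{cartan} and \ref{weyl}. Theorems \ref{osc} and \ref{clt} are proved in Section 4. Two auxiliary lemmas are placed in an appendix.

\section{Construction of the Cartan and Iwasawa projections}

Fix $x,z$ with $\delta(x,z)=i$. The two lists
\begin{equation}\label{ends}
\bigl(\delta(x,z')\bigr)_{z':\ \delta(z,z')=j}\qquad\text{and}\qquad
\bigl(\delta(x',z)\bigr)_{x':\ \delta(x',x)=j}
\end{equation}
contain a class $k$ exactly $p^i_{k\bar j}$ and $p^i_{\bar jk}$ times. They therefore form the same multiset $i*j$ of $v_j$ classes. In other words, a step may be carried out at either end of a pair. The set underlying $i*j$ is $\{k:\ p_{ij}^k>0\}$, so $*$ is commutative and associative on sets of classes.

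Joining $i$ to the elements of $i*j$ for $j\in E$ makes $D$ a connected graph of bounded degree. Its distance satisfies $d(i,k)\le R$ if and only if $k\in i*j$ for some $j$ with $|j|\le R$. We put $T:=\sum_{j\in E}T_j$.

A function $\ell:D\to\b R$ is called a \emph{valuation} if
$$\max_{k\in i*j}\ell(k)=\ell(i)+\ell(j)\qquad(i,j\in D).$$
The zero function is an example. Fix a valuation and write $\ell(x,y):=\ell(\delta(x,y))$. Then $\ell(x,z)\le\ell(x,y)+\ell(y,z)$, and we call $(x,y,z)$ \emph{aligned} if equality holds. The sets
$$i\circ j:=\{k\in i*j:\ \ell(k)=\ell(i)+\ell(j)\}$$
are nonempty, and $\circ$ is again commutative and associative. We say that $k$ lies \emph{above} $i$ if $k\in i\circ j$ for some $j$. This relation is transitive, and any two classes have a common class above them.

For $k\in i*j$ we have $-\ell(\bar j)\le\ell(k)-\ell(i)\le\ell(j)$. Let $\pi_j(i)\in\b R^{v_j}$ be the increasing rearrangement of these $v_j$ increments. If $(x,y,z)$ is aligned, then for every $z'$,
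\begin{equation}\label{defect}
[\ell(y,z')-\ell(y,z)]-[\ell(x,z')-\ell(x,z)]=\ell(x,y)+\ell(y,z')-\ell(x,z')\ge0.
\end{equation}
Hence $\pi_j(k)\le\pi_j(i)$ componentwise whenever $k$ lies above $i$. We call the family of componentwise infima $\pi_j:=\inf_i\pi_j(i)$ the \emph{profile} of $\ell$.

\begin{lemma}\label{stable}
For each $j$ there is a class $i$ with $\pi_j(i)=\pi_j$. If $s$ is an entry of $\pi_j$, then $-s$ is an entry of $\pi_{\bar j}$.
\end{lemma}

\begin{proof}
Let $\epsilon>0$. Choose $g$ with $\pi_l(g)\le\pi_l+\epsilon$ for $l=j,\bar j$. Take an aligned triple with $\delta(x,y)=\delta(y,z)=g$, and put $i:=\delta(x,z)$. The sum of the numbers (\ref{defect}) over all $z'$ with $\delta(z,z')=j$ is at most $v_j\epsilon$. For such a point $z'$ and any $x'$, it follows that
$$\ell(x',z')-\ell(x,z')\le\ell(x',y)-\ell(x,y)+v_j\epsilon.$$
By (\ref{ends}), the class $k:=\delta(x,z')$ thus satisfies $\pi_{\bar j}(k)\le\pi_{\bar j}+(v_j+1)\epsilon$.

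The number $t:=\ell(k)-\ell(i)$ is an entry of $\pi_j(i)$, and $-t$ is an entry of $\pi_{\bar j}(k)$. Let $s,s'$ be the entries of $\pi_j,\pi_{\bar j}$ in the same positions. Then $t-s$ and $-t-s'$ lie in $[0,(v_j+1)\epsilon]$. Their sum $-s-s'$ belongs to a finite set which is independent of $\epsilon$. For small $\epsilon$ this forces $t=s=-s'$. As $z'$ was arbitrary, both claims follow.
\end{proof}

A class $i$ is called \emph{$R$-generic} if $\pi_j(i)=\pi_j$ for $|j|\le R$. Such classes exist, and every class above an $R$-generic one is $R$-generic. Summing (\ref{defect}) over $z'$ gives the following rigidity property:
\begin{itemize}
\item[(R)] If $(x,y,z)$ is aligned and $\delta(y,z)$ is $R$-generic, then $(x,y,z')$ is aligned for all $z'$ within distance $R$ of $z$. Likewise, $x$ may be moved by $R$ if $\delta(x,y)$ is $R$-generic.
\end{itemize}
Fix a $1$-generic class $g$. We say that a class has \emph{depth} $N$ if it lies above some element of the $N$-fold product $g^{\circ N}$. It then also has every smaller depth. Fix also a point $o\in X$.

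\begin{lemma}\label{depth}
\begin{enumerate}
\item[\rm(1)] There is a function $H:X\to\b R$ with $H(o)=0$ which has the profile $(\pi_j)$, in the sense that for all $x$ and $j$ the numbers $H(y)-H(x)$ with $\delta(x,y)=j$ are the entries of $\pi_j$, with multiplicities.
\item[\rm(2)] The group $\Lambda$ generated by $\ell(D)$ is generated by the entries of $\pi_j$, $j\in E$.
\item[\rm(3)] A class of depth $N\ge1$ is $N$-generic, and its neighbours have depth $N-1$. Conversely, every sufficiently generic class has depth $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (R), if $i\in h\circ h'$ and $h'$ is $R$-generic, then all classes within distance $R$ of $i$ lie above $h$. Hence there are points $x_R$ such that all classes within distance $R$ of $\delta(x_R,o)$ are $R$-generic. For fixed $y$ and large $R$, the differences $\ell(x_R,y)-\ell(x_R,o)$ lie in a finite set. A pointwise limit along a subsequence proves (1).

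The entries of $\pi_j$ are differences of values of $\ell$, and the largest is $\ell(j)$. Thus (2) follows from (1) and connectedness.

The first observation also gives the assertion on neighbours in (3). Let $i=\delta(x,z)$ have depth $N$. All classes within distance $N-1$ of $i$ are $1$-generic. Therefore the increments of $\ell(x,\cdot)$ and of $H$, summed over all paths of $N$ steps from $z$, agree. We have $T^N=\sum_{|j|\le N}c_jT_j$ with $c_j>0$, and $\pi_j(i)\ge\pi_j$. Hence $i$ is $N$-generic.

Finally, if $i$ is $|h|$-generic, then $-\ell(h)$ is an entry of $\pi_{\bar h}(i)$ by Lemma \ref{stable}. So $i$ lies above $h$. We apply this to $h\in g^{\circ N}$.
\end{proof}

By part (2), the rank of $\Lambda$ is at most $\sum_{j\in E}v_j$. \emph{From now on, $\ell$ is a valuation for which this rank $r$ is maximal.}

\begin{lemma}\label{local}
There is a number $L$ with the following property. For every $R$, if $i$ is sufficiently generic, $d(i,k)\le R$ and $\ell(k)=\ell(i)$, then $d(i,k)\le L$.
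\end{lemma}

\begin{proof}
For an entry $\mu$ of $\pi_j$ consider the relation
$$M_j^\mu:=\{(i,k):\ k\in i*j,\ \ell(k)=\ell(i)+\mu\},$$
which we call a move of degree $\mu$. Its converse is $M_{\bar j}^{-\mu}$. Let $\mathcal M$ consist of all nonempty finite unions of compositions of moves with a common total degree. We identify two relations if they agree at all sufficiently generic initial classes. By Lemma \ref{depth}(3), $\mathcal M$ is a monoid under composition. Composition distributes over unions.

This monoid is commutative. Indeed, let $i=\delta(x,z)$ be sufficiently generic, and choose an aligned triple $(x,y,z)$ whose two halves are highly generic. Given two successive moves from $i$, perform the first by moving $z$ to $z'$ and the second by moving $x$ to $x'$. By (R), the triples $(x,y,z')$, $(x',y,z)$ and $(x',y,z')$ are aligned. If we move $x$ first and $z$ afterwards, we therefore obtain moves of the same types and degrees in the opposite order.

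Let $A_R\in\mathcal M$ be the union of the moves $M_j^0$ with $|j|\le R$. We must show that $A_R\subset A_L$ for some $L$ and all $R$. Now $A_R$ is a union of words of degree $0$ in the finitely many moves with $j\in E$. By Gordan's lemma, every such word can be reordered into a product of words of degree $0$ and length at most some fixed $R_0$. With $A:=A_{R_0}$, every element of degree $0$ is thus contained in a power of $A$.

Suppose that $AB=B$ for some $B\in\mathcal M$, and let $B^*$ be the converse of $B$. Since $BB^*$ contains the identity, $A^m\subset A^mBB^*=BB^*$ for all $m$. As $BB^*$ lies in some $A_L$, the lemma follows in this case.

Otherwise $[A]\ne0$ in the group of formal differences of $\mathcal M$. The subgroup of degree $0$ is lattice-ordered by
$$([B_1]-[B])\vee([B_2]-[B]):=[B_1\cup B_2]-[B].$$
Each of its elements satisfies $[B_1]-[B]\le[B_1B^*]\le m[A]$ for some $m$. We apply Lemma \ref{ordered} of the appendix and extend the resulting homomorphism to the whole group. This gives $\psi:\mathcal M\to\b R$ with
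$$\psi(B_1B_2)=\psi(B_1)+\psi(B_2),\qquad\psi(B_1\cup B_2)=\max(\psi(B_1),\psi(B_2)),\qquad\psi(A)=1.$$
For $\epsilon>0$ put $\ell^\epsilon(j):=\max_\mu(\mu+\epsilon\psi(M_j^\mu))$. This is a valuation, because
$$\bigcup_{\mu+\nu=s}M_i^\mu M_j^\nu=\bigcup_{k\in i*j}M_k^s.$$
For fixed $j$ and small $\epsilon$ we have $\ell^\epsilon(j)=\ell(j)+\epsilon\ell'(j)$, where $\ell'(j):=\psi(M_j^{\ell(j)})$.

If finitely many pairs $(\ell(j),\ell'(j))$ generated a group of rank greater than $r$, then so would the values of $\ell^\epsilon$ for all but countably many small $\epsilon$. By maximality, $\ell'$ is therefore an additive function of $\ell$. After subtracting this function of the degree from $\psi$, we may assume that $\ell'=0$.

If $h$ is $|j|$-generic, then (R) shows that
$$M_h^{\ell(h)}M_j^\mu\subset\bigcup\bigl\{M_k^{\ell(k)}:\ k\in h*j,\ \ell(k)=\ell(h)+\mu\bigr\}.$$
Hence $\psi(M_j^\mu)\le0$ for all moves. This contradicts $\psi(A)=1$.
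\end{proof}

\begin{lemma}\label{fibres}
The fibres of $\ell$ have uniformly bounded diameter in $D$.
\end{lemma}

\begin{proof}
Choose $N_0$ such that Lemma \ref{local} applies with $R=L+2|g|$ to all classes of depth $N_0$. Let $\ell(i)=\ell(k)$, and assume first that $i$ has depth $N_0$. Take $h\in g^{\circ N}$, $i_N\in i\circ h$ and $k_N\in k\circ h$. Then $d(i_N,k_N)\le|i|+|k|$. For large $N$, Lemma \ref{local} improves this to $d(i_N,k_N)\le L$.

By associativity there are chains $i=i_0,\ldots,i_N$ and $k=k_0,\ldots,k_N$ with $i_t\in i_{t-1}\circ g$ and $k_t\in k_{t-1}\circ g$. If $d(i_t,k_t)\le L$, then $d(i_{t-1},k_{t-1})\le L+2|g|$, and so $d(i_{t-1},k_{t-1})\le L$. Descending induction gives $d(i,k)\le L$.

For arbitrary $i,k$ we apply this to elements of $i\circ g^{\circ N_0}$ and $k\circ g^{\circ N_0}$. We obtain $d(i,k)\le L_1:=L+2N_0|g|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cartan}]
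Identify $\Lambda$ with $\b Z^r$. Then $\ell$ and the function $H$ of Lemma \ref{depth} become maps $\kappa$ and $H$ into $\b Z^r$. We have $\ell=\lambda_0\cdot\kappa$ for a vector $\lambda_0$ with rationally independent entries. Since $D$ is infinite, Lemma \ref{fibres} gives $r\ge1$.

Put $\Gamma:=\kappa(D)$, $\gamma:=\kappa(g)$, $\Gamma_N:=N\gamma+\Gamma$ and $D_\mu:=\kappa^{-1}(\mu)$. Clearly $\Gamma$ is a semigroup. Call $\nu$ a \emph{unit step} if $n_j(\nu)>0$ for some $j\in E$. The unit steps form a symmetric generating set of $\b Z^r$. By Lemmas \ref{depth} and \ref{fibres},
\begin{equation}\label{deep}
\Gamma_N+\nu\subset\Gamma_{N-1}\qquad(N\ge1,\ \nu\text{ a unit step}),
\end{equation}
and for $\mu\in\Gamma_N$ with $N\ge L_1$, all classes in $D_\mu$ have depth $N-L_1$.

(1) Suppose that $\kappa(k)-\kappa(i)$ is a sum of $N$ unit steps. From a class in $i\circ g^{\circ N}$ we reach the fibre over $\kappa(k)+N\gamma$ in $N$ steps. Hence
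\begin{equation}\label{lip}
d(i,k)\le C(1+\|\kappa(i)-\kappa(k)\|).
\end{equation}
Also $\|\kappa(i)\|\le C|i|$, because $n_i(\kappa(i))>0$. The fibres have bounded size by Lemma \ref{fibres}. By (\ref{deep}), $\Gamma$ contains all points within $N$ unit steps of $N\gamma$. These facts imply (1).

(2) Let $V(\mu):=\sum_{i\in D_\mu}v_i$. Count in two ways the pairs $(y,y')$ with $\delta(y,y')=j$, $\delta(o,y)\in D_\mu$ and $\delta(o,y')\in D_{\mu+\nu}$. If both fibres are $|j|$-generic, we get
$$V(\mu)n_j(\nu)=V(\mu+\nu)n_{\bar j}(-\nu).$$
Thus for some $N_1$, the ratio $V(\mu+\nu)/V(\mu)$ is independent of $\mu\in\Gamma_{N_1}$ for each unit step $\nu$. Since $\Gamma_{N_1}$ contains arbitrarily large balls, these ratios extend to a homomorphism $\nu\mapsto e^{2\rho\cdot\nu}$. Moreover,
\begin{equation}\label{balance}
n_j(\nu)=e^{2\rho\cdot\nu}n_{\bar j}(-\nu),\qquad\text{that is,}\qquad\wh T_{\bar j}(u)=\wh T_j(u^{-1}).
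\end{equation}
For large fixed $N$, any two points of $\Gamma_N$ are joined by unit steps within $\Gamma_{N_1}$: first add a large multiple of $\gamma$ to both. So $V(\mu)=V_0e^{2\rho\cdot\mu}$ on $\Gamma_N$ for a constant $V_0$. Neighbouring classes have comparable valencies, as $v_k\le v_iv_j$ for $k\in i*j$. Now (\ref{lip}) gives (2).

(3) The first assertion is Lemma \ref{depth}(1). It says that $e^{\ii\lambda\cdot H}$ is a joint eigenfunction of the $T_i$. Hence $\phi_\lambda$ is spherical, and $T_i\mapsto\wh T_i$ is a homomorphism.

Put $F_\mu:=\sum_{i\in D_\mu}T_i$. For $\mu\in\Gamma_N$ with $N$ large in terms of $j$, counting intermediate points gives
\begin{equation}\label{rule}
F_\mu T_j=\sum_\nu n_{\bar j}(-\nu)F_{\mu+\nu}.
\end{equation}
Write $\wh n_j(\nu):=n_j(\nu)e^{-\rho\cdot\nu}$. Let $\chi$ be a character with all $\chi(T_i)>0$. Then $f(\mu):=e^{-\rho\cdot\mu}\chi(F_\mu)$ is positive and satisfies
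$$\chi(T_j)f(\mu)=\sum_\nu\wh n_j(\nu)f(\mu+\nu)$$
for these $\mu$. The equations with $j\in E$ bound the ratios of neighbouring values. A subsequence of $f(N\gamma+\cdot)/f(N\gamma)$ thus converges to a positive solution of all equations on $\b Z^r$.

The positive solutions with value $1$ at $0$ form a compact convex set. Each is a positive combination of its translates by the unit steps. As in \cite{CD}, an extreme point is therefore an exponential $e^{\xi\cdot\mu}$. So $\chi(T_j)=\wh T_j(e^\xi)$, as required.
\end{proof}

\section{The Weyl group and the proof of the Macdonald formula}

Put $P_\mu:=e^{-\rho\cdot\mu}\sum_{i\in D_\mu}\wh T_i$. By (\ref{balance}) and (\ref{rule}),
\begin{equation}\label{pieri}
\wh T_jP_\mu=\sum_\nu\wh n_j(\nu)P_{\mu+\nu}\qquad(\mu\in\Gamma_N,\ N\ge N(j)).
\end{equation}
Let $\mathcal A$ be the complex span of the $\wh T_j$, let $\b K$ be its field of fractions, and put $\b L:=\b C(u)$. The unique exponent of $\wh T_j$ which maximizes $\lambda_0$ is $\kappa(j)$. Polynomials with linearly independent leading exponents are algebraically independent. Hence $d_0:=[\b L:\b K]$ is finite.

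Let $\b M$ be a normal closure of $\b L/\b K$, and let $\mathcal S$ be the set of the $d_0$ embeddings of $\b L$ into $\b M$ over $\b K$. Then $W\subset\mathcal S$, so $W$ is finite. Our aim is to prove $\mathcal S=W$. We fix a basis $u^{\nu_1},\ldots,u^{\nu_{d_0}}$ of $\b L/\b K$. The matrix $(\sigma(u^{\nu_b}))_{\sigma,b}$ is invertible.

\begin{lemma}\label{trace}
\begin{enumerate}
\item[\rm(1)] For each $R$ there is $R'$ with the following property. If elements $Q_\mu\in\b M$ satisfy (\ref{pieri}) for $|j|\le R'$ and $\|\mu-\mu_1\|\le R'$, then there are $b_\sigma\in\b M$ with $Q_\mu=\sum_\sigma b_\sigma\sigma(u^\mu)$ for $\|\mu-\mu_1\|\le R$.
\item[\rm(2)] There are $c\in\b L\setminus\{0\}$ and $N_2$ with $P_\mu=\sum_{\sigma\in\mathcal S}\sigma(c\,u^\mu)$ for all $\mu\in\Gamma_{N_2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $\nu$ there is a relation $au^\nu=\sum_ba_bu^{\nu_b}$ with $a,a_b\in\mathcal A$ and $a\ne0$. For large $R'$, (\ref{pieri}) turns it into $aQ_{\mu_1+\nu}=\sum_ba_bQ_{\mu_1+\nu_b}$. Thus $Q_\mu=\tau(u^\mu)$ on the smaller ball, where $\tau:\b L\to\b M$ is the $\b K$-linear map with $\tau(u^{\mu_1+\nu_b})=Q_{\mu_1+\nu_b}$. Every such map is a linear combination of the embeddings. This proves (1).

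Apply this to $Q=P$ and $\mu_1=N\gamma$, and call the resulting map $\tau_N$. It has values in $\b K$. Taking $\nu=\gamma+\nu_b$ shows that $\tau_{N+1}=\tau_N=:\tau$ for large $N$. So for each $\mu$ we have $P_{\mu+N\gamma}=\tau(u^{\mu+N\gamma})$ for all large $N$.

Choose a relation $\sum_{m\ge0}a_mu^{m\gamma}=0$ over $\mathcal A$ with $a_0\ne0$. By (\ref{pieri}), $\sum_ma_mP_{\mu+m\gamma}=0$ on some $\Gamma_{N_2}$. The values $\tau(u^\mu)$ satisfy the same recursion. Descending induction gives $P_\mu=\tau(u^\mu)$ on $\Gamma_{N_2}$. Finally, $\tau={\rm Tr}_{\b L/\b K}(c\,\cdot)$ for some $c\ne0$.
\end{proof}

Inverting the matrix above, we find $t_{\sigma b}\in\b M$ such that for large $N$,
\begin{equation}\label{invert}
\sigma(u^\mu)=\sum_bt_{\sigma b}P_{\mu+\nu_b}\qquad(\mu\in\Gamma_N).
\end{equation}
For $u$ outside a proper subvariety of $(\b C^*)^r$, the equations $\wh T_j(u')=\wh T_j(u)$, $j\in D$, have exactly $d_0$ solutions $u'$. These are the values of the algebraic functions $\sigma(u)$. We call such a point $u$ \emph{general}, and the points $u'$ its \emph{conjugates}. The exceptional subvariety will be enlarged when necessary.

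For $\lambda\in\b R^r$, let $\deg_\lambda f$ be the maximum of $\lambda\cdot\mu$ over the exponents of a Laurent polynomial $f$. This extends to $\b L$ and then to $\b M$, as the negative of a real field valuation. Define $\lambda_\sigma\in\b R^r$ by $\lambda_\sigma\cdot\mu=\deg_\lambda\sigma(u^\mu)$, and put
$$h(\lambda,\mu):=\max_{\sigma\in\mathcal S}\lambda_\sigma\cdot\mu.$$

\begin{lemma}\label{unitary}
\begin{enumerate}
\item[\rm(1)] All $\sigma(u^\mu)$ are integral over $\b C[u^{\pm1}]$. The conjugates of a general point of the unit torus lie on the unit torus.
\item[\rm(2)] The function $h(\lambda,\mu)$ is continuous in $\lambda$. For every conjugate $u'$ of a general point $u$, we have $\ln|u'^\mu|\le h(\ln|u|,\mu)$.
\item[\rm(3)] If $\sigma(u^\nu)=\zeta(\nu)u^{w\nu}$ for all $\nu$, with constants $\zeta(\nu)$ and an additive map $w:\b Z^r\to\b Q^r$, then $\sigma\in W$.
\end{enumerate}
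\end{lemma}

\begin{proof}
(1) Let $\mu\in\Gamma_1$, so that $N\mu\in\Gamma_N$. By (\ref{invert}), all high powers of $\sigma(u^\mu)$ lie in one finitely generated $\b C[u^{\pm1}]$-module. Hence $\sigma(u^\mu)$ is integral, and the characteristic polynomial of $u^\mu$ over $\b K$ has Laurent polynomials as coefficients. By (\ref{balance}), the inversion $u\mapsto u^{-1}$ preserves $\b K$. So the same holds for $u^{-\mu}$. Since $\Gamma_1-\Gamma_1=\b Z^r$, integrality follows in general.

By (\ref{pieri}) and (\ref{balance}), the positive function $\mu\mapsto P_\mu(1)$ is harmonic on some $\Gamma_N$ for a symmetric irreducible random walk on $\b Z^r$. Positive harmonic functions on the whole lattice are constant \cite{CD}. By compactness, $P_{\mu+\nu}(1)/P_\mu(1)\to1$ for fixed $\nu$, uniformly for $\mu\in\Gamma_N$ as $N\to\infty$. Therefore $P_{N\mu+\nu_b}(1)=e^{o(N)}$ for $\mu\in\Gamma_1$.

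On the unit torus we have $|P_\nu(u)|\le P_\nu(1)$. So (\ref{invert}) gives $|u'^\mu|\le1$ for every conjugate $u'$ and $\mu\in\Gamma_1$. By (\ref{balance}), $1/\overline{u'}$ is also a conjugate of $u$. Thus $|u'^\mu|=1$.

(2) Let $a_m$ be the elementary symmetric functions of the $\sigma(u^\mu)$. They are Laurent polynomials, and $h(\lambda,\mu)=\max_{m\ge1}m^{-1}\deg_\lambda a_m$ by the Newton polygon. This proves continuity.

The power sums $f_N:=\sum_\sigma\sigma(u^{N\mu})$ are Laurent polynomials with $\deg_\lambda f_N\le Nh(\lambda,\mu)$ for all $\lambda$. By (1), their coefficients are bounded by $d_0$. Hence
$$|f_N(u)|\le C_\mu N^re^{Nh(\ln|u|,\mu)}.$$
It remains to use $\max_{u'}|u'^\mu|=\limsup_N|f_N(u)|^{1/N}$.

(3) The map $w$ is injective, and $|\zeta|=1$ by (1). As $\sigma(\wh T)=\wh T$, the map $w$ permutes the unit steps, and $\zeta$ is positive on them. Thus $\zeta=1$ and $w\in GL_r(\b Z)$.
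\end{proof}

We now return to the scheme. Since all coefficients are nonnegative, $\ell_\lambda(j):=\deg_\lambda\wh T_j$ is a valuation for each $\lambda\in\b R^r$. Call $y$ \emph{tight} if $\lambda\cdot H(y)=\ell_\lambda(o,y)$. Every sphere $\{y:\delta(o,y)=i\}$ contains a tight point. For tight $y$ and arbitrary $y'$,
\begin{equation}\label{tight}
\ell_\lambda(o,y')-\ell_\lambda(o,y)\ge\lambda\cdot(H(y')-H(y)).
\end{equation}
So the profile of $\ell_\lambda$ is componentwise at least that of $\lambda\cdot H$.

We call $\lambda'\in\{\lambda_\sigma:\sigma\in\mathcal S\}$ a \emph{leading vector} for $\lambda$ if, for some $\mu\in\Gamma_1$, it is the only vector in this set with $\lambda'\cdot\mu=h(\lambda,\mu)$. For every $\mu\in\Gamma_1$, the maximum $h(\lambda,\mu)$ is attained at a leading vector. To see this, replace $\mu$ by $N\mu+\nu$, where $\nu$ separates the distinct $\lambda_\sigma$ and $N$ is large.

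\begin{lemma}\label{leading}
Let $\lambda'$ be a leading vector for $\lambda$. For every $R$ there is a ball of radius $R$ in $D$ on which $\ell_\lambda-\lambda'\cdot\kappa$ is constant and all classes are $R$-generic for both $\ell$ and $\ell_\lambda$. In particular, $\ell_\lambda$ has the profile of $\lambda'\cdot H$.
\end{lemma}

\begin{proof}
Take $\mu$ as in the definition, and put $\beta:=\ell_\lambda-\lambda'\cdot\kappa$. Consider lattice points $\nu$ within a fixed distance of $N\mu$, where $N$ is large. Lemma \ref{trace}(2) and (\ref{invert}) give
$$\deg_\lambda P_\nu\le\lambda'\cdot\nu+C_\lambda,\qquad
\max_b\deg_\lambda P_{\nu+\nu_b}\ge\lambda'\cdot\nu-C_\lambda.$$
Here $\deg_\lambda P_\nu=\max_{D_\nu}\ell_\lambda$, and $\ell_\lambda$ is Lipschitz on $D$. By (\ref{lip}), there are thus arbitrarily large balls in $D$, of arbitrarily large depth, on which $|\beta|$ has a common bound. Applying the operation $\circ$ of $\ell_\lambda$ to their centres, we find arbitrarily large subballs which are also highly generic for $\ell_\lambda$.

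On such a ball and for $|j|\le R$, the increments $\beta(k)-\beta(i)$ with $k\in i*j$ lie in a fixed finite set. Their sum $c_j$ does not depend on $i$. Starting at the centre, take such steps as long as one of them increases $\beta$. After boundedly many steps we reach a class $i$ at which no increment is positive. Hence $c_j\le0$. The same argument for $-\beta$ gives $c_j=0$. All increments at $i$ therefore vanish.
\end{proof}

By the rank of $\lambda$ we mean the rank of the group $\lambda\cdot\b Z^r$. Let $f^{[\lambda,s]}$ be the part of a Laurent polynomial $f$ whose exponents satisfy $\lambda\cdot\nu=s$.

\begin{lemma}\label{monomial}
Let $\lambda,\lambda'$ have the same rank, equal to $r$ or $r-1$. If $\sigma\in\mathcal S$ satisfies $\sigma(\wh T^{[\lambda',s]})=\wh T^{[\lambda,s]}$ for all $s$, then $\sigma\in W$.
\end{lemma}

\begin{proof}
In rank $r$ the nonzero parts are monomials, and Lemma \ref{unitary}(3) applies.

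Otherwise let $\b Z\alpha$ and $\b Z\alpha'$ be the kernels of $\lambda$ and $\lambda'$ in $\b Z^r$. Put $t:=u^\alpha$ and $t':=\sigma(u^{\alpha'})$. The hypothesis passes to powers of $\wh T$. The parts of degree $0$ of a high power give a relation $f_1(t)=f_2(t')$, where $f_1,f_2$ are nonconstant Laurent polynomials invariant under inversion.

Since $\b L$ is purely transcendental over $\b C(t)$, the algebraic conjugates of $t'$ over $\b C(t)$ are its conjugates over $\b L$. They have the form $\sigma'(u^{\alpha'})$ with $\sigma'\in\mathcal S$. By Lemma \ref{unitary}(1) and continuity, $|t|=1$ implies $|t'|=1$ on the compact Riemann surface of $\b C(t,t')$. The converse follows by extending $\sigma$ to $\b M$ and applying $\sigma^{-1}$. By Lemma \ref{curve} of the appendix, $t'$ is a constant multiple of a power of some root $t^{1/m}$.

For a unit step $\nu$, the hypothesis with $s=\lambda'\cdot\nu$ now shows that $\sigma(u^\nu)$ is a monomial times a rational function of $t^{1/m}$. This rational function has neither zeros nor poles in $\b C^*$, because $\sigma(u^{\pm\nu})$ are integral. So it is a monomial, and Lemma \ref{unitary}(3) applies again.
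\end{proof}

\begin{proposition}\label{good}
For every $\lambda\in\b R^r$ there is $w\in W$ such that $\ell_\lambda$ has the profile of $(w^t\lambda)\cdot H$.
\end{proposition}

\begin{proof}
Let $\mathcal G$ be the set of all $\lambda$ with this property. It contains $\lambda_0$, and it is $W$-invariant since $\ell_{w^t\lambda}=\ell_\lambda$. It is also closed. Indeed, by Lemma \ref{unitary}(2) the convex hull of the $\lambda_\sigma$ depends continuously on $\lambda$. If $\lambda_m\to\lambda$, every leading vector for $\lambda$ is thus a limit of leading vectors for the $\lambda_m$. By Lemma \ref{leading}, the profile of $\ell_\lambda$ is continuous in $\lambda$.

The vectors of rank at least $r-1$ form the complement of countably many subspaces of codimension $2$. This set is connected and dense. So it suffices to show that $\mathcal G$ is a neighbourhood of each $\lambda\in\mathcal G$ of rank at least $r-1$. We may assume that $\ell_\lambda$ has the profile of $\lambda\cdot H$.

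Let $\lambda'$ be a leading vector. By Lemma \ref{leading}, it has the same rank as $\lambda$. By the same lemma and (\ref{lip}), there is an arbitrarily large lattice ball over which $\ell_\lambda-\lambda'\cdot\kappa$ is constant and all classes are highly generic for both valuations. For $\mu$ in this ball let $Q_\mu$ be the part of $P_\mu$ of highest $\lambda$-degree. Then
$$e^{\rho\cdot\mu}Q_\mu=\sum_{y\ {\rm tight},\ \delta(o,y)\in D_\mu}e^{-\rho\cdot H(y)}u^{H(y)}.$$
If $\delta(o,y)$ is $|j|$-generic for $\ell_\lambda$, the two sides of (\ref{tight}) have the same sum over all $y'$ with $\delta(y,y')=j$. Hence, in the region considered, points near a tight point are tight.

Consider the pairs of tight points $(y,y')$ with $\delta(o,y)\in D_\mu$, $\delta(y,y')=j$ and $\lambda\cdot(H(y')-H(y))=s$. We count them with the weight $e^{-\rho\cdot H(y')}u^{H(y')}$, once for fixed $y$ and once for fixed $y'$. With (\ref{balance}) this gives
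\begin{equation}\label{graded}
\wh T_j^{[\lambda,s]}Q_\mu=\sum_{\nu:\ \lambda'\cdot\nu=s}\wh n_j(\nu)Q_{\mu+\nu}.
\end{equation}
Summation over $s$ shows that the $Q_\mu$ satisfy (\ref{pieri}). By Lemma \ref{trace}(1), $Q_\mu=\sum_\sigma b_\sigma\sigma(u^\mu)$ on a ball $B$, whose radius we may prescribe. Insert this into (\ref{graded}) for $j\in E$ and use the invertibility of $(\sigma(u^{\nu_b}))$. Every $\sigma$ with $b_\sigma\ne0$ then satisfies the hypothesis of Lemma \ref{monomial}. Therefore
$$Q_\mu=\sum_{w\in W}b_wu^{w\mu}\qquad(\mu\in B).$$

Let $\xi$ have rank $r$ and be so close to $\lambda$ that $\deg_\xi P_\mu=\deg_\xi Q_\mu$ on $B$. The affine functions $\mu\mapsto\xi\cdot w\mu+\deg_\xi b_w$ with $b_w\ne0$ are distinct. If $B$ is large enough, independently of $\xi$, one of them strictly exceeds the others at some point $\mu\in B$ and at all its translates by unit steps. At these points $\nu$ we have
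$$\max_{D_\nu}\ell_\xi=(w^t\xi)\cdot\nu+{\rm const}.$$
Consider a class in $D_\mu$ which attains the maximum. Its increments show that for $j\in E$, the profile of $\ell_\xi$ is at most that of $(w^t\xi)\cdot H$. The reverse inequality holds for all $j$, by (\ref{tight}) applied to $w^t\xi$. Summing over paths as in Lemma \ref{depth}(3), we get equality for all $j$. Thus $\xi\in\mathcal G$. As $\mathcal G$ is closed, it contains a neighbourhood of $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{weyl}]
Let $\lambda$ have rank $r$, and let $\lambda'$ be a leading vector. By Lemma \ref{leading} and Proposition \ref{good}, $\lambda'\cdot H$ and $(w^t\lambda)\cdot H$ have the same profile for some $w\in W$. So $\lambda'$ and $w^t\lambda$ map $\b Z^r$ isomorphically onto the same group. They differ by an element of $GL_r(\b Z)$ which preserves all $n_j$. By (\ref{balance}) this element preserves $\rho$, and hence it lies in $W$. Using continuity, we conclude that
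\begin{equation}\label{hull}
h(\lambda,\mu)=\max_{w\in W}\lambda\cdot w\mu\qquad(\lambda\in\b R^r,\ \mu\in\Gamma_1).
\end{equation}

Let $u'$ be a conjugate of a general point $u$. The $W$-images of $u'$ are also conjugates of $u$. So Lemma \ref{unitary}(2) and (\ref{hull}) give $h(\ln|u'|,\mu)\le h(\ln|u|,\mu)$ for $\mu\in\Gamma_1$. By symmetry, equality holds. Since $\Gamma_1$ is not covered by finitely many hyperplanes, $\ln|u'|=w^t\ln|u|$ for some $w\in W$.

For a holomorphic branch $u'=\sigma(u)$, the same $w$ occurs on an open set. The functions $\sigma(u^\nu)u^{-w\nu}$ have modulus $1$ there, so they are constant. Lemma \ref{unitary}(3) yields $\mathcal S=W$. Hence $\b K=\b L^W$, and Lemma \ref{trace}(2) becomes (\ref{mac}) with $\mu_0=N_2\gamma$.

For the norm estimate, insert $u=e^{t\xi}$ with generic $\xi$ into (\ref{mac}) and take the constant term at $t=0$. This shows that $P_\mu(1)$ is a polynomial in $\mu\in\Gamma_{N_2}$. Fix $l\in g^{\circ N_2}$. For $i\in D$ and $k\in i\circ l$, the operator $T_i$ occurs in $T_kT_{\bar l}$. Therefore
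$$\wh T_i(1)\le\wh T_k(1)\wh T_{\bar l}(1)\le C(1+|i|)^C\sqrt{v_i}.$$
The positive function $e^{-\rho\cdot H}$ is an eigenfunction of $T_i$ and of its adjoint $T_{\bar i}$, with eigenvalue $\wh T_i(1)$. Schur's test gives $\|T_i\|\le\wh T_i(1)$.
\end{proof}

\section{Moments, oscillation and the central limit theorem}

Let $\theta_i:=n_i/v_i$ be the distribution of $H$ on the sphere of class $i$ about $o$. It is invariant under $\Omega$. The following estimate replaces the bounds for logarithms of principal minors in \cite{V1}.

\begin{proposition}\label{tails}
There is a constant $C$ such that for all $i\in D$ and $t\ge0$,
$$\theta_i\{\nu:\ {\rm dist}(\nu,\Omega\kappa(i))\ge t\}\le Ce^{-t/C}.$$
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{interior}
w\gamma\ne\gamma\quad(w\in W\setminus\{1\}),\qquad
\rho\cdot w\gamma<\rho\cdot\gamma\quad(w\in W\setminus\Omega).
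\end{equation}
As $w\kappa(i)$ is an exponent of $\wh T_i$, we have $\lambda_0\cdot(\mu-w\mu)\ge0$ on $\Gamma$. Since the numbers $n_{\bar i}(\nu)$ are integers, (\ref{balance}) gives
$$e^{2\rho\cdot w\kappa(i)}\le n_i(w\kappa(i))\le v_i\le Ce^{2\rho\cdot\kappa(i)}.$$
Passing to multiples, we get $\rho\cdot(\mu-w\mu)\ge0$ on $\Gamma$. By (\ref{deep}), a linear form which is nonnegative on $\Gamma$ and vanishes at $\gamma$ is zero. This proves (\ref{interior}).

Let $\Theta_\mu$ be the average of the $\theta_k$, $k\in D_\mu$, with the weights $v_k$. For $\mu\in\Gamma_N$ with $N$ large, (\ref{mac}) and the formula for $V(\mu)$ give
\begin{equation}\label{gen}
\sum_\nu\Theta_\mu(\nu)u^\nu=\sum_{w\in W}c_w(u)e^{\rho\cdot(w\mu-\mu)}u^{w\mu},
\qquad c_w(u):=V_0^{-1}(wc)(e^\rho u).
\end{equation}
Fix $i$, put $\mu:=\kappa(i)+N\gamma$, and let $N\to\infty$. Denote by $R_N$ the sum of the terms with $w\notin\Omega$. By (\ref{interior}), $R_N\to0$ almost everywhere on the unit torus. The left side of (\ref{gen}) is bounded by $1$ there, and the numbers $u^{\omega\gamma}$ are distinct for almost all $u$. Taking Ces\`aro means in $N$, we find $|c_\omega|\le1$ almost everywhere on the unit torus for $\omega\in\Omega$.

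Next we locate the poles. The left side of (\ref{mac}) is regular on $(\b C^*)^r$. Near a point with trivial stabilizer in $W$, finitely many of the equations (\ref{mac}) can be solved for the functions $wc$, by linear independence of characters. So all poles lie in the fixed sets of the nontrivial elements of $W$. Every polar component of $c_\omega$ therefore has the form $\{e^{\rho\cdot\alpha}u^\alpha=\zeta\}$ with $|\zeta|=1$. If such a component meets the unit torus, the intersection is Zariski dense in it, and $c_\omega$ is unbounded on the torus. Hence $c_\omega$ is holomorphic near the unit torus, and its Fourier coefficients $\wh c_\omega(\nu)$ decay exponentially.

It follows that the $R_N$ are holomorphic near the unit torus and uniformly bounded on it. So their Fourier coefficients tend to $0$ uniformly. Also $R_N(1)\to0$: by (\ref{interior}), $R_N\to0$ uniformly on a small circle about $1$ in a generic complex line, and the maximum principle applies. Thus $\sum_\omega c_\omega(1)=1$. The points $\omega\mu$ move apart, and we obtain
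$$\lim_{N\to\infty}\Theta_\mu\{\nu:\ {\rm dist}(\nu,\Omega\mu)<t\}
=\sum_{\omega\in\Omega}\sum_{\|\nu\|<t}\wh c_\omega(\nu)\ge1-Ce^{-t/C}.$$
Choose $l\in g^{\circ N}$ and $k\in i\circ l$. Since $\theta_k\le C\Theta_\mu$, we have
\begin{equation}\label{far}
\limsup_{N\to\infty}\theta_k\{\nu:\ {\rm dist}(\nu,\Omega\mu)\ge t\}\le Ce^{-t/C},
\end{equation}
with $C$ independent of $i$.

It remains to return from $k$ to $i$. Choose a pair $(y,z)$ uniformly at random subject to $\delta(o,y)=i$, $\delta(y,z)=l$ and $\delta(o,z)=k$. Then $H(y)$ has law $\theta_i$, and $H(z)$ has law $\theta_k$. Suppose that $\|H(z)-\omega\mu\|<t$ for some $\omega\in\Omega$, and put
$$Y_1:=\kappa(i)-\omega^{-1}H(y),\qquad Y_2:=N\gamma-\omega^{-1}(H(z)-H(y)).$$
Then $\|Y_1+Y_2\|\le Ct$, while $\lambda_0\cdot Y_1\ge0$ and $\lambda_0\cdot Y_2\ge0$.

Every exponent of $\wh T_l$ is a sum of $N$ exponents of $\wh T_g$, and $\gamma$ is the only exponent of $\wh T_g$ which maximizes $\lambda_0$. Hence $\|Y_2\|\le C\lambda_0\cdot Y_2\le Ct$, with constants independent of $N$. So $\|Y_1\|\le Ct$, and the proposition follows from (\ref{far}).
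\end{proof}

With this estimate, the oscillation bound follows by a second order expansion, as in \cite{V1}.

\begin{proof}[Proof of Theorem \ref{osc}]
Let $Y$ have law $\theta_i$, let $Y^+$ be a point of $\Omega Y$ closest to $\kappa(i)$, and put $m_{\bf 1}(i):=\b E\,Y^+$. By Proposition \ref{tails}, $\b E\|Y^+-\kappa(i)\|^2\le C$. This gives the first estimate. The invariance of $\theta_i$ implies
$$\phi_\lambda(i)=\frac1{|\Omega|}\sum_{\omega\in\Omega}e^{\ii\lambda\cdot\omega m_{\bf 1}(i)}\,
\b E\,e^{\ii\lambda\cdot\omega(Y^+-m_{\bf 1}(i))}.$$
The vector $Y^+-m_{\bf 1}(i)$ is centred and has uniformly bounded second moment. Since $|e^{\ii s}-1-\ii s|\le s^2/2$, each expectation differs from $1$ by at most $C\|\lambda\|^2$. If $\Omega$ is trivial, then $Y^+=Y$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
By Theorem \ref{cartan}(3), the increments of $Y_N:=H(Z_N)-H(Z_0)$ are independent with common law $\theta:=\sum_i\eta(i)\theta_i$. As $\theta_i$ is supported in a ball of radius $C|i|$, this law has finite second moment. Its mean is $a(\eta)$, which is fixed by $\Omega$, and its covariance is $\Sigma^2(\eta)$. So $(Y_N-Na(\eta))/\sqrt N$ tends to $\mathcal N(0,\Sigma^2(\eta))$ by the classical CLT.

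Given $Z_0$ and $\delta(Z_0,Z_N)=i$, the point $Z_N$ is uniformly distributed on the corresponding sphere. Proposition \ref{tails} therefore gives
$$\sup_N\ \b E\,{\rm dist}\bigl(Y_N,\Omega\kappa(\delta(Z_0,Z_N))\bigr)<\infty.$$
This proves the convergence in $\b R^r/\Omega$. If $\eta>0$ on $E$, the support of $\theta$ contains $0$ and generates $\b Z^r$. It then lies in no affine hyperplane, so $\Sigma^2(\eta)$ is positive definite.
\end{proof}

\section{Appendix}

The two lemmas below were used in Sections 2 and 3. The first is a classical fact on ordered groups.

\begin{lemma}\label{ordered}
Let $\mathcal H$ be an abelian lattice-ordered group and $a>0$ an element such that every element lies below a multiple of $a$. Then there is a homomorphism $\psi:\mathcal H\to\b R$ with $\psi(a)=1$ and $\psi(x\vee y)=\max(\psi(x),\psi(y))$.
\end{lemma}

\begin{proof}
By Zorn's lemma there is a convex lattice subgroup which is maximal among those not containing $a$. The quotient has no proper nonzero convex lattice subgroup. So in the quotient, every element lies below a multiple of any given strictly positive element. Since $x^-\wedge mx^+=0$ for all $m\ge1$, one of $x^+,x^-$ vanishes for each $x$. The quotient is thus totally ordered and Archimedean. By H\"older's theorem it embeds in $\b R$.
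\end{proof}

\begin{lemma}\label{curve}
Let $t,t'$ be nonconstant meromorphic functions on a compact connected Riemann surface such that $|t|=1$ if and only if $|t'|=1$. Suppose that $f_1(t)=f_2(t')$ for Laurent polynomials with extreme exponents $\pm m_1$ and $\pm m_2$, where $m_1,m_2\ge1$. Then $t'^{\,m_2}$ is a constant multiple of $t^{m_1}$ or of $t^{-m_1}$.
\end{lemma}

\begin{proof}
Both $m_1\bigl|\ln|t|\bigr|$ and $m_2\bigl|\ln|t'|\bigr|$ differ from $\ln^+|f_1(t)|$ by a bounded function. Their difference is therefore bounded. It vanishes where $|t|=1$ and is harmonic elsewhere, apart from finitely many removable singularities. By the maximum principle it is zero. So one of the functions $t'^{\,m_2}t^{\pm m_1}$ has modulus $1$ on an open set and is constant.
\end{proof}

\end{document}
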